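# A Short Proof of the Small-Signal Stability Criterion for Lossless and Symmetrizable Droop-Controlled Microgrids

Claude

*Autonomous unpublished manuscript*

## Abstract

Droop-controlled inverters filter their power measurements, and the filters act on the bus angles like inertia. Al Maruf, Ostadijafari, Dubey and Roy studied the linearized angle model with constant voltage magnitudes and positive damping at every bus. They showed that a lossless microgrid whose Laplacian has a simple zero eigenvalue is asymptotically stable, whatever the filter time constants, exactly when the Laplacian is positive semidefinite. Their proof relies on an earlier eigenvalue-counting theorem. We obtain both directions from one scalar differential inequality, found by adding the energy of a solution to the energy of its time derivative. The proof is self-contained and gives exponential decay in one case and exponential growth in the other. It also applies to lossy networks whose Laplacian has a simple zero eigenvalue and is diagonally similar to a symmetric matrix.

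## 1 Introduction

The inverters of an islanded microgrid commonly share load by lowering their frequency as their active power output rises. The power measurement passes through a low-pass filter, and one needs to know whether this filter can destabilize an operating point. The central result of Al Maruf et al. [1, Theorem 2] says that it cannot do so in a lossless network: if the Laplacian of the active power flow graph has a simple zero eigenvalue, stability is equivalent to its positive semidefiniteness. Their stability theorem for filtered lossy networks [1, Theorem 4] is deduced from this criterion.

The criterion is a network form of the Kelvin–Tait–Chetaev theorem of mechanics [3, 5], and it has several proofs. In [1], a reference bus is eliminated so that a theorem of Song, Hill and Liu [13] applies. That theorem rests in turn on Sylvester's law of inertia and a proposition of Chiang and Thorp [6]. Recent treatments of related statements also work with the spectrum [4, 9]. The shortest arguments known to us use either the quadratic eigenvalue problem (see [8, 12]) or the physical energy together with an invariance principle (see [10, 11]). Each needs an extra step to finish the stable case and a separate argument for the unstable case.

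The obstacle to a direct energy proof is that dissipation stops whenever the frequency deviations vanish, even away from equilibrium. At such an instant, however, the accelerations do not vanish. The time derivative of the solution is itself a solution, and its energy is then being dissipated. The sum of the two energies therefore decreases strictly at every nonequilibrium state.

The ingredients of this argument are classical. Estimating the energy of a differentiated equation is routine for wave equations [7, Section 7.2], and Lyapunov functions quadratic in the state derivative go back to Krasovskii [11]. We claim neither these devices nor the stability conditions as new. Our contribution is their use in the following short proofs.

*1) Lossless Networks.* We prove the criterion in both directions from a single inequality. Filters may differ between buses or be absent, so Theorems 1 and 2 of [1] are obtained together.

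*2) Lossy Networks.* Rescaling the equations gives Theorem 4 of [1], with a converse for diagonally symmetrizable Laplacians. The differentiated equation also gives the unfiltered result [1, Theorem 3], without the nonsymmetric inertia theorem used there.

None of our proofs invokes a cited result.

## 2 Modeling

We use the structure-preserving model of [1], in which voltage magnitudes are constant and loads follow Bergen and Hill [2].

### 2.1 Network Model

Consider a connected network with $n\ge2$ buses, voltage magnitudes $V_i$, admittance matrix entries $Y_{ik}\angle\phi_{ik}$, and equilibrium angles $\theta_i^0$. Each line gives two directed edges of the *active power flow graph*. The edge weights and the Laplacian $L$ are defined by

$$
w_{ik}=V_iV_kY_{ik}\sin(\phi_{ik}-\theta_i^0+\theta_k^0),
\qquad
(Lv)_i=\sum_{k\in adj(i)}w_{ik}(v_i-v_k).
$$

Thus $L\mathbf 1=0$, where $\mathbf 1$ is the all-ones vector. The weights may have either sign, and a line is *critical* unless both of its weights are positive. In a lossless network $\phi_{ik}=\pi/2$ on every line, so $L$ is symmetric.

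### 2.2 Small-Signal Model

From now on, $\theta\in\mathbb R^n$ denotes the deviation of the angles from equilibrium. It obeys

$$
M\ddot\theta+D\dot\theta+L\theta=0. \tag{1}
$$

Throughout the paper, $M$ and $D$ are diagonal with $M_{ii}\ge0$ and $D_{ii}>0$.

At an inverter bus, $M_{ii}$ is the filter time constant divided by the droop gain. The entry $D_{ii}$ combines droop and load damping. In [1], the entries that would vanish at load buses are replaced by small positive numbers. The filtered model [1, eq. (13)] is therefore the case of (1) with all $M_{ii}>0$, and the unfiltered model [1, eq. (14)] is the case $M=0$.

The state $x$ consists of $\theta$ and the frequencies $\dot\theta_i$ at buses with $M_{ii}>0$. Solve row $i$ of (1) for $\ddot\theta_i$ if $M_{ii}>0$, and for $\dot\theta_i$ otherwise. This gives a linear system $\dot x=Jx$. In particular, solutions are smooth, and $\theta,\dot\theta,\ddot\theta$ are linear functions of $x$.

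## 3 Small-Signal Stability Analysis

A common shift of all angles has no physical effect. Let $\mathcal S$ be the line of states with $\theta\in\operatorname{span}\{\mathbf 1\}$ and zero frequencies, and let $\rho(x)$ be the Euclidean distance from $x$ to $\mathcal S$. As in [1], stability of the model means stability of $\mathcal S$.

We call (1) *exponentially stable* if there are $C,\gamma>0$ such that every solution satisfies $\rho(x(t))\le Ce^{-\gamma t}\rho(x(0))$ for $t\ge0$. This implies asymptotic stability. We call (1) *exponentially unstable* if some solution satisfies $\rho(x(t))\ge ce^{\gamma t}$ for $t\ge0$, with $c,\gamma>0$. Since solutions can be scaled, this rules out even Lyapunov stability.

A quadratic form $F(x)$ is *shift-invariant* if $F(x+s)=F(x)$ for all $s\in\mathcal S$. Taking its extreme values on the unit sphere of $\mathcal S^\perp$ gives constants $C,c>0$ such that

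$$
|F|\le C\rho^2,
\qquad\text{and}\qquad
F\ge c\rho^2\ \text{ if } F>0 \text{ outside }\mathcal S. \tag{2}
$$

### 3.1 Lossless Microgrids

We begin with the main criterion. Its conditions involve neither $M$ nor $D$, so each conclusion holds for every choice of filter time constants.

**Theorem 1:** *Let $L$ be symmetric with a simple zero eigenvalue.*

*(a) If $L$ is positive semidefinite, then (1) is exponentially stable.*

*(b) Otherwise, (1) is exponentially unstable.*

**Proof:**

The energy $E[\theta]=\dot\theta^TM\dot\theta+\theta^TL\theta$ of any solution satisfies

$$
\frac{d}{dt}E[\theta]=2\dot\theta^T(M\ddot\theta+L\theta)=-2\dot\theta^TD\dot\theta .
$$

Differentiating (1) shows that $\dot\theta$ is also a solution. Hence, for any $\eta>0$,

$$
H=E[\theta]+\eta E[\dot\theta]
\qquad\text{satisfies}\qquad
-\dot H=2\dot\theta^TD\dot\theta+2\eta\,\ddot\theta^TD\ddot\theta .
$$

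Both $H$ and $-\dot H$ are shift-invariant quadratic forms in $x$. The second is positive unless $\dot\theta=\ddot\theta=0$. In that case (1) gives $L\theta=0$, so $x\in\mathcal S$. By (2), there is therefore a $\gamma>0$ such that

$$
\dot H\le-2\gamma|H|. \tag{3}
$$

(a) Take $\eta=1$. Since $L$ is positive semidefinite with kernel $\operatorname{span}\{\mathbf 1\}$, we have $H\ge E[\theta]>0$ outside $\mathcal S$. Then (2) and (3) give

$$
c\rho(x(t))^2\le H(t)\le e^{-2\gamma t}H(0)\le Ce^{-2\gamma t}\rho(x(0))^2 .
$$

(b) Choose $v$ with $v^TLv<0$, and start from $\theta(0)=v$ with all frequency states zero. Initially $E[\theta]=v^TLv<0$, so we can fix $\eta>0$ small enough that $H(0)<0$. By (3), $H$ stays negative and $\frac{d}{dt}|H|\ge2\gamma|H|$. Then (2) gives

$$
C\rho(x(t))^2\ge|H(t)|\ge e^{2\gamma t}|H(0)|. \qquad\Box
$$

Taking all $M_{ii}>0$ proves [1, Theorem 2] in full, including the assertion that no filter time constant gives stability when the condition fails.

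If a symmetric $L$ has a repeated zero eigenvalue, then (1) has constant solutions outside $\mathcal S$ and arbitrarily close to it, so it is not asymptotically stable. Thus a lossless model is asymptotically stable if and only if $L$ is positive semidefinite with a simple zero eigenvalue. For $M=0$, this is [1, Theorem 1].

The usual graph condition [1, Corollary 1] follows directly.

**Corollary 1:** *For a connected lossless microgrid at an equilibrium with no critical lines, (1) is exponentially stable.*

**Proof:**

We have $v^TLv=\sum_{\{i,k\}}w_{ik}(v_i-v_k)^2$, summed over the lines. This is nonnegative and, by connectivity, vanishes only for constant $v$. Apply Theorem 1(a). $\Box$

*Discussion:* The proof of Theorem 1 uses one energy identity, applied twice, and the comparison (2). The other short routes need the following additional steps.

- **Quadratic eigenvalue problem.** An eigenvalue $\lambda$ satisfies $(u^*Mu)\lambda^2+(u^*Du)\lambda+u^*Lu=0$ for some complex $u\ne0$. This quickly locates the nonzero eigenvalues when $L$ is positive semidefinite. One must still exclude a Jordan chain at zero and pass from the spectrum to the solutions. The converse needs another idea, because a root of the scalar equation need not be an eigenvalue [12]. One can, for example, follow the least eigenvalue of $s^2M+sD+L$ as $s\ge0$ increases.

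- **Physical energy alone.** The derivative of $E[\theta]$ is only semidefinite. Convergence is then obtained from an invariance principle or an observability argument, and Lyapunov instability from a theorem of Chetaev–Krasovskii type.

- **Energy with a small cross term.** Adding an angle–frequency product can also make the decay strict. Its derivative contains terms of unfavorable sign, which must be estimated and absorbed. The derivative of $H$ has the correct sign for every $\eta>0$.

The counting results [4, 13] do provide more information, namely the number of unstable modes. That number is not part of the criterion, and we do not compute it.

### 3.2 Lossy Microgrids

With resistive lines, $L$ need not be symmetric. We first treat the unfiltered case [1, Theorem 3], again by differentiating the equation.

**Theorem 2:** *Let $M=0$, and let $L+L^T$ be positive semidefinite with a simple zero eigenvalue. Then (1) is exponentially stable.*

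**Proof:**

Since $\mathbf 1^T(L+L^T)\mathbf 1=0$, semidefiniteness gives $(L+L^T)\mathbf 1=0$. Hence $\mathbf 1^TL=0$, and $v^TLv>0$ for every nonconstant $v$. Using $D\dot\theta=-L\theta$ and $D\ddot\theta=-L\dot\theta$, we find that

$$
H=\dot\theta^TD\dot\theta=-\dot\theta^TL\theta
\qquad\text{satisfies}\qquad
-\dot H=2\dot\theta^TL\dot\theta .
$$

Both forms are nonnegative and shift-invariant. If $H=0$, then $L\theta=-D\dot\theta=0$, so $x\in\mathcal S$. If $\dot H=0$, then $\dot\theta$ is a multiple of $\mathbf 1$, so $H=-\dot\theta^TL\theta=0$. Both forms are thus positive outside $\mathcal S$. Now (2) gives (3), and the estimate in Theorem 1(a) applies. $\Box$

For filtered networks, we reduce to the symmetric case by rescaling the rows of (1).

**Theorem 3:** *Suppose that $L$ has a simple zero eigenvalue and that $L_s=KLK^{-1}$ is symmetric for some invertible real diagonal matrix $K$. Then (1) is exponentially stable if $L_s$ is positive semidefinite, and exponentially unstable otherwise.*

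**Proof:**

Multiplying (1) by $K^2$ changes neither its solutions nor its state. The diagonal matrices $K^2M$ and $K^2D$ have the same signs as $M$ and $D$. The matrix $K^2L=KL_sK$ is symmetric with kernel $\operatorname{span}\{\mathbf 1\}$. Since $v^TK^2Lv=(Kv)^TL_s(Kv)$, it is positive semidefinite exactly when $L_s$ is. Apply Theorem 1. $\Box$

The stable half is [1, Theorem 4]. There, as here, positive semidefiniteness of $L_s$ includes symmetry. For radial networks, the rescaling is the familiar detailed-balance construction on a tree, which is also used in [1].

**Corollary 2:** *For a radial lossy microgrid at an equilibrium with no critical lines, (1) is exponentially stable.*

**Proof:**

Root the tree at bus 1 and put $q_1=1$. For each child $k$ of a bus $i$, put $q_k=q_iw_{ik}/w_{ki}>0$. Multiplying row $i$ of (1) by $q_i$ gives a model of the same form with symmetric positive weights $q_iw_{ik}=q_kw_{ki}$. The proof of Corollary 1 applies to it. $\Box$

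*Discussion:* Corollary 2 is the stability assertion of [1, Corollary 3]. It concerns a given equilibrium. Whether such an equilibrium exists depends on the loading, and we make no claim about that.

## 4 Illustrative Example

A two-bus lossless network shows what the second energy contributes. Take $M=D=I$ and line weight $\kappa/2\ne0$, and consider solutions $\theta=(\delta/2,-\delta/2)^T$. Then $\ddot\delta+\dot\delta+\kappa\delta=0$, and for $\eta=1$,

$$
2H=\kappa\delta^2+(1+\kappa)\dot\delta^2+\ddot\delta^2,
\qquad
\dot H=-\dot\delta^2-\ddot\delta^2 .
$$

Release the system from rest at $\delta=1$. At that instant the physical energy has zero derivative, while $\dot H=-\kappa^2<0$. For $\kappa=1/2$, we have $H(0)=3/8$, and (3) forces exponential decay. For $\kappa=-1/2$, we have $H(0)=-1/8$, and (3) forces exponential growth.

## 5 Conclusion

For the linearized lossless microgrid with positive damping and a simple zero Laplacian eigenvalue, the energies of a solution and of its derivative combine into a quadratic form with $\dot H\le-2\gamma|H|$. The two signs of $H$ give the two directions of the Laplacian criterion, for all filter time constants. A row scaling carries the result to diagonally symmetrizable lossy networks.

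The argument for filtered networks relies on symmetry after scaling. A natural next question is whether the same form gives useful bounds on the filter time constants in lossy meshed networks, where such a scaling may not exist.

## References

[1] A. Al Maruf, M. Ostadijafari, A. Dubey, and S. Roy. 2019. Small-signal stability analysis for droop-controlled inverter-based microgrids with losses and filtering. In *Proc. ACM e-Energy '19*. arXiv:1907.02187.

[2] A. R. Bergen and D. J. Hill. 1981. A structure preserving model for power system stability analysis. *IEEE Trans. Power Apparatus and Systems* PAS-100, 25–35.

[3] D. S. Bernstein and S. P. Bhat. 1995. Lyapunov stability, semistability, and asymptotic stability of matrix second-order systems. *ASME J. Vibration and Acoustics* 117(B), 145–153.

[4] M. Cheng, Z. Lin, and Y. Wang. 2026. Secular instability and the turning-point principle for rigidly rotating viscous stars. arXiv:2609.10098.

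[5] N. G. Chetaev. 1961. *The Stability of Motion*. Pergamon Press.

[6] H.-D. Chiang and J. S. Thorp. 1989. The closest unstable equilibrium point method for power system dynamic security assessment. *IEEE Trans. Circuits and Systems* 36, 1187–1200.

[7] L. C. Evans. 2010. *Partial Differential Equations* (2nd ed.). American Mathematical Society.

[8] A. Gholami and X. A. Sun. 2020. The impact of damping in second-order dynamical systems with applications to power grid stability. arXiv:2010.06662.

[9] E. Ginzburg-Ganz, Y. Levron, J. Belikov, and G. Weiss. 2026. Generalized H matrix stability for power systems. arXiv:2611.09796.

[10] H. K. Khalil. 2002. *Nonlinear Systems* (3rd ed.). Prentice Hall.

[11] N. N. Krasovskii. 1963. *Stability of Motion*. Stanford University Press.

[12] M. Martínez-Barbeito, D. Gomila, P. Colet, J. Fritzsch, and P. Jacquod. 2023. Transmission grid stability with large interregional power flows. arXiv:2311.17709.

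[13] Y. Song, D. J. Hill, and T. Liu. 2018. Network-based analysis of small-disturbance angle stability of power systems. *IEEE Trans. Control of Network Systems* 5(3), 901–912.
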